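\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\WD}{\mathrm{WD}}
\newcommand{\cu}{\mathcal U}
\newcommand{\bd}{\boldsymbol d}
\newcommand{\pf}[1]{\vspace{4mm}\noindent\textbf{#1.}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}
\title{\Large\bf A Short Proof of the Lower Bound for\\
Mixed-Level Column Augmented Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\emph{Abstract}:
A column augmented design extends a completed experiment by new runs and new
factors. Yang, Zhou and Zhang gave a lower bound for its wrap-around
$L_2$-discrepancy (WD), with conditions for equality. In their setting the
original two- and three-level factors are balanced in both stages, and each new
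three-level factor is held at 0 in the first stage and split equally between 1
and 2 in the second. This paper proves their theorem by applying the
arithmetic--geometric mean inequality to two sets of pairs of runs. The
equality conditions are read from the denominator of a fraction. The same count
yields their bounds for symmetrical initial designs and for one or two blocking
factors, and shows that a design attaining one of these bounds is
$E(f_{NOD})$-optimal in its class. The equal split can be dropped from the main
bound when at most eight factors are added and the second stage is no larger
than the first. An example shows that it cannot be dropped in general.

\section{Introduction}

When runs are costly, an experiment is often carried out in stages, and the
first results may point to factors that were held constant. The next stage
must then add both rows and columns to a matrix that can no longer be changed.
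If no model is assumed, one may choose the new entries to minimize the
wrap-around $L_2$-discrepancy (WD) of Hickernell \cite{H98}. A lower bound on
WD indicates when the search for these entries can stop.

Yang et al.\ \cite{YZZ17} studied augmentation by runs and two-level factors.
Yang, Zhou and Zhang \cite{YZZ18} allowed additional three-level factors. Their
main result, \cite[Theorem 1]{YZZ18}, bounds the WD of the augmented design in
terms of that of the initial design and characterizes equality. Theirs is the
only earlier proof of this result known to us. It expresses WD through
coincidence numbers, expands each summand in an exponential series, bounds the
terms of every degree by a power-sum inequality and a list of counting
identities, and sums the series again.

For ordinary U-type designs, Fang, Tang and Yin \cite{FTY05} bounded WD by the
arithmetic--geometric mean (AM--GM) inequality. Zhou and Ning \cite{ZN08} and
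Zhang, Yang and Zhou \cite{ZYZ21} gave bounds of the same form for asymmetrical
designs. Zhang et al.\ \cite{ZFLS05} treated general convex functions of the
coincidence numbers. These results do not cover column augmented designs, whose
first runs are prescribed and whose new columns are usually unbalanced.

We combine the idea of \cite{FTY05} with the division of the pairs of runs used
in \cite{YZZ18}. The two exponentials in the bound of \cite{YZZ18} turn out to
be geometric means of the summands of WD. This has the following consequences.
\begin{enumerate}
\item The proof takes three short paragraphs. It needs no series, power sums or
preparatory lemmas.
\item The equality conditions are obtained in full. The argument in
\cite{YZZ18} stops at the constancy of a weighted sum of two coincidence
numbers, whereas the theorem asserts that each of them is constant.
\item The other two-stage bounds of \cite{YZZ18}, and their connection with
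$E(f_{NOD})$, follow from the same count and a known one-line convexity lemma.
\end{enumerate}
The inequalities used are classical; the contribution is the shorter route.

Section \ref{sec:wd} states the main theorem and its variants, and Section
\ref{sec:nod} deals with $E(f_{NOD})$. Two examples appear in Section
\ref{sec:ex}, and Section \ref{sec:con} concludes. All proofs are in Appendix
A, and none of them relies on a result of \cite{YZZ18}.

\section{WD criterion for column augmented designs}\label{sec:wd}

Let $D=(x_{ik})$ be an $N\times M$ matrix whose $k$-th column has levels
$0,\dots,q_k-1$. It is of U-type if every column takes all its levels equally
often. Write $\cu(n;2^{m_1}3^{m_2})$ for the set of $n$-run U-type designs with
$m_1$ two-level columns followed by $m_2$ three-level columns. With
$u_{ik}=(2x_{ik}+1)/(2q_k)$, the squared WD-value of any design $D$ is
\begin{equation}\label{wd}
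\WD(D)=-\Big(\frac43\Big)^{M}+\frac1{N^2}\sum_{i,j=1}^N K_{ij},\qquad
K_{ij}=\prod_{k=1}^M\Big(\frac32-|u_{ik}-u_{jk}|\big(1-|u_{ik}-u_{jk}|\big)\Big).
\end{equation}
Throughout, $q_k\in\{2,3\}$. The $k$-th factor of $K_{ij}$ is $3/2$ if runs $i$
and $j$ agree in column $k$. Otherwise it is $5/4$ for $q_k=2$ and $23/18$ for
$q_k=3$. Suppose that the two runs agree in $F_{ij}$ of the $M_2$ two-level
columns and in $G_{ij}$ of the $M_3$ three-level columns. Then
\begin{equation}\label{K}
K_{ij}=\kappa\Big(\frac65\Big)^{F_{ij}}\Big(\frac{27}{23}\Big)^{G_{ij}},
\qquad \kappa=\Big(\frac54\Big)^{M_2}\Big(\frac{23}{18}\Big)^{M_3}.
\end{equation}

\subsection{Designs with additional three-level factors}

Let $m=m_1+m_2$, $n_1\ge2$, $r\ge0$ and $N=n+n_1$.

\begin{definition}\label{def}
A \emph{column augmented design} of $\bd_0\in\cu(n;2^{m_1}3^{m_2})$ with $r$
additional three-level factors is a matrix
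\[
D_3=\begin{pmatrix}\bd_0&\mathbf 0_{n\times r}\\ \bd_1&\bd_2\end{pmatrix},
\]
where $\bd_1\in\cu(n_1;2^{m_1}3^{m_2})$ and every column of $\bd_2$ consists of
$n_1/2$ ones and $n_1/2$ twos.
\end{definition}

\begin{remark}\rm
This is the class treated in \cite{YZZ18}. The condition on $\bd_2$ is not
displayed in Definition 1 of that paper, but it is imposed in the explanation
that follows and is used in Proposition 1 and Lemma 1(7) there. Without it the
theorem is false in general; see Subsection \ref{sec:free} and Example
\ref{ex:false}.
\end{remark}

Consider the two sets of ordered pairs of runs
\[
P_1=\{(i,j): n<i,j\le N,\ i\ne j\},\qquad P_2=\{(i,j): 1\le i\le n<j\le N\},
\]
of sizes $n_1(n_1-1)$ and $nn_1$, and put
\[
f_1=\frac{m_1(n_1-2)}{2(n_1-1)},\quad
g_1=\frac{m_2(n_1-3)}{3(n_1-1)}+\frac{r(n_1-2)}{2(n_1-1)},\quad
f_2=\frac{m_1}2,\quad g_2=\frac{m_2}3 .
\]

\begin{theorem}[Yang, Zhou and Zhang]\label{main}
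Every design $D_3$ in Definition \ref{def} satisfies
\begin{equation}\label{lbw}
\WD(D_3)\ge LBW_3=C(r)+\frac{n^2}{N^2}\Big(\frac32\Big)^r\WD(\bd_0)
+\frac{\kappa}{N^2}(T_1+2T_2),
\end{equation}
where $\kappa=(5/4)^{m_1}(23/18)^{m_2+r}$,
$T_s=|P_s|(6/5)^{f_s}(27/23)^{g_s}$ and
\[
C(r)=-\Big(\frac43\Big)^{m+r}
+\frac{n^2}{N^2}\Big(\frac32\Big)^r\Big(\frac43\Big)^m
+\frac{n_1}{N^2}\Big(\frac32\Big)^{m+r}.
\]
Equality holds if and only if $F_{ij}=f_s$ and $G_{ij}=g_s$ for all
$(i,j)\in P_s$, $s=1,2$.
\end{theorem}

This is Theorem 1 of \cite{YZZ18}. In the notation used there,
$T_s=|P_s|e^{\varphi_s}$ and $F_{ij}=\mathcal F_{ij}$, while $G_{ij}$ is
$\mathcal V_{ij}+\mathcal T_{ij}$ on $P_1$ and $\mathcal V_{ij}$ on $P_2$. Its
proof opens Appendix A and can be read at this point.

For symmetrical initial designs, integrality improves the bound. Given a
function $\psi$, let
\[
\bar\psi(\mu)=(w+1-\mu)\psi(w)+(\mu-w)\psi(w+1),\qquad w=\lfloor\mu\rfloor .
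\]
To \emph{sharpen} a power $c^\mu$ means to replace it by $\bar\psi(\mu)$ with
$\psi(x)=c^x$. A family of integers is \emph{nearly constant} if any two of its
members differ by at most one.

\begin{theorem}\label{sym}
For the designs in Definition \ref{def}, the bound (\ref{lbw}) remains valid
after sharpening any of the following factors of $T_1$ and $T_2$:
\begin{enumerate}
\item[(1)] $(6/5)^{f_2}$ if $m_2=0$, and $(6/5)^{f_1}$ if $m_2=r=0$;
\item[(2)] $(27/23)^{g_1}$ and $(27/23)^{g_2}$ if $m_1=0$.
\end{enumerate}
For each sharpened factor, the equality condition $F_{ij}=f_s$ or $G_{ij}=g_s$
becomes the condition that $F$ or $G$, respectively, be nearly constant on
$P_s$.
\end{theorem}

This contains Theorems 2 and 3 of \cite{YZZ18}, whose multiplicities $p$ and
$q$ are $|P_s|(w+1-\mu)$ and $|P_s|(\mu-w)$.

\subsection{Designs with one or two additional blocking factors}

Let $D_{3b}$ be $D_3$ with an extra two-level column that is 0 on the initial
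runs and 1 on the follow-up runs. For even $n_1$, let $D_{3B}$ be $D_{3b}$ with
a further two-level column that is 1 on the last $n_1/2$ runs and 0 elsewhere.
Let $t$ be the number of these blocking columns, and count agreements in them
as part of $F$.

\begin{theorem}\label{block}
Theorems \ref{main} and \ref{sym}(1) hold for $D_{3b}$ and $D_{3B}$, and
Theorem \ref{sym}(2) holds for $D_{3b}$, after the following changes. Replace
$r$ by $r+t$ in the first two terms of $LBW_3$, multiply $\kappa$ by $(5/4)^t$,
and increase $(f_1,f_2)$ by
\[
(1,0)\ \text{ for }D_{3b},\qquad
\Big(1+\frac{n_1-2}{2(n_1-1)},\ \frac12\Big)\ \text{ for }D_{3B}.
\]
\end{theorem}

Since $(5/4)(6/5)=3/2$, this gives the bounds $LBW_{3b}$ and $LBW_{3B}$ in
Theorems 4 and 5 of \cite{YZZ18}.

\subsection{Designs with unrestricted additional columns}\label{sec:free}

When few factors are added, the main bound needs no assumption on $\bd_2$.

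\begin{proposition}\label{free}
In Definition \ref{def}, allow any $\bd_2\in\{0,1,2\}^{n_1\times r}$. Suppose
that $n_1(27/23)^{r/2}\le 2n$, as is the case when $n_1\le n$ and $r\le8$. Then
(\ref{lbw}) holds, and it is strict unless every column of $\bd_2$ has $n_1/2$
ones and $n_1/2$ twos.
\end{proposition}

\section{$E(f_{NOD})$ criterion for column augmented designs}\label{sec:nod}

Let $D$ be $D_3$, $D_{3b}$ or $D_{3B}$, with $\bd_2$ as in Definition
\ref{def}, and suppose that $D$ has $M\ge2$ columns. Let $n^{kl}_{uv}$ count
the runs with levels $u,v$ in columns $k,l$. The criterion of Fang, Lin and Liu
\cite{FLL03} is
\[
E(f_{NOD}(D))=\frac1{M(M-1)}\sum_{k\ne l}\sum_{u,v}
\Big(n^{kl}_{uv}-\frac N{q_kq_l}\Big)^2 .
\]
As in \cite{FLL03}, it can be expressed through $\lambda_{ij}=F_{ij}+G_{ij}$.
Put $h(x)=x(x-1)$. Both $\sum_{k\ne l}\sum_{u,v}(n_{uv}^{kl})^2$ and
$\sum_{i,j}h(\lambda_{ij})$ count the quadruples $(i,j,k,l)$ with $k\ne l$ such
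that runs $i,j$ agree in columns $k,l$. Hence
\begin{equation}\label{nod}
M(M-1)E(f_{NOD}(D))=\sum_{i,j=1}^N h(\lambda_{ij})
-\sum_{k\ne l}\frac{N^2}{q_kq_l}.
\end{equation}
Let $LBf$ be the value that (\ref{nod}) gives for $E(f_{NOD})$ when
$h(\lambda_{ij})$ and $h(\lambda_{ji})$ are replaced by $\bar h(f_s+g_s)$ for
all $(i,j)\in P_s$, $s=1,2$. Here $f_s$ is as in Theorem \ref{block} if there
are blocking columns. This number depends only on $\bd_0$ and the parameters.
The quantities $LBf_3$, $LBf_{3b}$ and $LBf_{3B}$ of \cite{YZZ18} are its
expanded forms.

\begin{theorem}\label{conn}
For these designs $E(f_{NOD}(D))\ge LBf$, and the following hold.
\begin{enumerate}
\item[(1)] If $D$ attains one of the WD bounds in Theorems
\ref{main}--\ref{block}, then it attains $LBf$.
\item[(2)] Suppose that $m_1=0$ and $D$ is $D_3$ or $D_{3b}$, or else that
$m_2=r=0$. If $D$ attains $LBf$, then it attains the WD bound sharpened in both
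$T_1$ and $T_2$.
\end{enumerate}
\end{theorem}

This is the connection in Theorem 6 of \cite{YZZ18}. Part (3) of that theorem
does not display its WD bound. We take it to be the one sharpened in both
terms, as the proof there indicates.

\section{Illustrative examples}\label{sec:ex}

In this section $\rho=27/23$.

\begin{example}\rm
Take the design $\bd_0\in\cu(6;3^{10})$ of \cite[Example 2]{YZZ18}, in which any
two runs agree in exactly two columns, and let $n_1=6$, $r=1$. Then $g_1=12/5$
and $g_2=10/3$. The sharpened values of $T_1$ and $T_2$ are $18\rho^2+12\rho^3$
and $24\rho^3+12\rho^4$, and the WD bound is $5.7673$ to four decimals. From
(\ref{nod}), $LBf=(1320+180+108+576-1760)/110\approx3.8545$. Both values agree
with Table 2 of \cite{YZZ18}.
\end{example}

\begin{example}\label{ex:false}\rm
The bound (\ref{lbw}) can fail for unrestricted $\bd_2$, even when $n_1\le n$.
Let $n=n_1=6$, $m_1=1$, $m_2=0$ and $\bd_0=\bd_1=(0,0,0,1,1,1)^T$. As the
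columns of $\bd_2$, take all $r=60$ arrangements of $(0,1,1,2,2,2)^T$. By
symmetry, $G=60\cdot4/15=16$ on $P_1$ and $G=60/6=10$ on $P_2$, whereas
$g_1=24$. Since $\rho^6>2$ and $\rho^8>3$,
\[
\frac1\kappa\Big(\sum_{P_1}K_{ij}+2\sum_{P_2}K_{ij}\Big)
=32.4\rho^{16}+79.2\rho^{10}<72\rho^{16}<30\rho^{24}<T_1 .
\]
Identity (\ref{gap}) below holds for every $\bd_2$, so $\WD(D_3)<LBW_3$.
\end{example}

\section{Conclusion and discussion}\label{sec:con}

The level frequencies of the follow-up runs fix the geometric mean of $K_{ij}$
on each of $P_1$ and $P_2$, while WD depends on the two arithmetic means.
Comparing these means proves the theorem of Yang, Zhou and Zhang. The proof
never uses the balance of $\bd_0$, so Theorem \ref{main} holds for any initial
design with two- and three-level columns. We have not addressed the question of
which initial designs admit an augmentation that attains the bound.

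\section*{Appendix A}

\noindent\textbf{Proof of Theorem \ref{main}.}
Put $S_s=\sum_{(i,j)\in P_s}K_{ij}$. The initial runs agree in all added
columns, so the terms with $i,j\le n$ contribute
$n^2(3/2)^r\big(\WD(\bd_0)+(4/3)^m\big)$ to the sum in (\ref{wd}). The terms
with $i=j>n$ contribute $n_1(3/2)^{m+r}$, and the rest contribute $S_1+2S_2$.
Thus
\begin{equation}\label{gap}
N^2\big(\WD(D_3)-LBW_3\big)=(S_1-\kappa T_1)+2(S_2-\kappa T_2).
\end{equation}

The follow-up part of each column uses $q$ levels equally often, with $q=3$ in
the $m_2$ original three-level columns and $q=2$ in the others. In that column,
a follow-up run agrees with $n_1/q-1$ of the other $n_1-1$ follow-up runs. An
initial run agrees with $n_1/q$ of the $n_1$ follow-up runs, or with none if
the column is an added one. Summing over columns, $F$ and $G$ have means $f_s$
and $g_s$ on $P_s$. By (\ref{K}), the geometric mean of $K$ on $P_s$ is
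therefore $\kappa T_s/|P_s|$.

The AM--GM inequality gives $S_s\ge\kappa T_s$, and hence (\ref{lbw}), with
equality if and only if $K$ is constant on each $P_s$. In lowest terms,
$K_{ij}/\kappa$ has denominator $5^{F_{ij}}23^{G_{ij}}$. So $K$ is constant on
$P_s$ if and only if both $F$ and $G$ are, that is, if and only if they equal
their means $f_s$ and $g_s$ there. \done

\vspace{4mm}
Theorems \ref{sym}--\ref{conn} also use the following inequality
\cite[Lemma 3]{ZFLS05}, together with its case of equality.

\begin{lemma}\label{chord}
Let $\psi$ be strictly convex on $\mathbb R$, and let the integers
$y_1,\dots,y_p$ have mean $\mu$. Then $\sum_i\psi(y_i)\ge p\,\bar\psi(\mu)$,
with equality if and only if the $y_i$ are nearly constant.
\end{lemma}

\noindent\textbf{Proof.}
The affine function $\ell$ that agrees with $\psi$ at $w=\lfloor\mu\rfloor$ and
$w+1$ is strictly below $\psi$ at every other integer. So
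$\sum_i\psi(y_i)\ge\sum_i\ell(y_i)=p\,\bar\psi(\mu)$, with equality if and only
if all $y_i\in\{w,w+1\}$. For integers with mean $\mu$, this is the same as
being nearly constant. \done

\pf{Proof of Theorem \ref{sym}}
In each case listed, one of $F,G$ is constant on $P_s$ for every design,
namely zero. Bound $S_s$ in (\ref{gap}) by applying Lemma \ref{chord} to the
other, with $\psi(x)=(6/5)^x$ in (1) and $\psi(x)=(27/23)^x$ in (2). \done

\pf{Proof of Theorem \ref{block}}
The blocking columns are constant on the initial runs, so (\ref{gap}) holds
with the stated changes. In the first of them, all pairs in $P_1$ agree and no
pair in $P_2$ does. In the second, the proportions of agreeing pairs are
$(n_1/2-1)/(n_1-1)$ and $1/2$. So the new $f_s$ is the mean of $F$ on $P_s$,
and $G$ is unchanged. For $D_{3b}$ with $m_1=0$, $F$ is still constant on each
$P_s$. The proofs of Theorems \ref{main} and \ref{sym} now apply. \done

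\pf{Proof of Proposition \ref{free}}
Let column $k$ of $\bd_2$ contain $z_k$ zeros, $x_k$ ones and $y_k$ twos. The
mean of $F$ on $P_s$ is still $f_s$, and that of $G$ is $g_s+\delta_s/|P_s|$,
where $\delta_2=n\sum_k z_k$ and
\[
\delta_1=\sum_k\Big(z_k^2+x_k^2+y_k^2-\frac{n_1^2}2\Big)
=\sum_k\Big(\frac{3z_k^2+(x_k-y_k)^2}2-n_1z_k\Big).
\]
Put $b=\ln(27/23)$ and $\gamma_s=T_s/|P_s|$. By AM--GM and $e^x\ge1+x$,
\[
S_s\ge\kappa T_se^{b\delta_s/|P_s|}\ge\kappa T_s+\kappa b\gamma_s\delta_s .
\]
Hence the right side of (\ref{gap}) is at least
\[
\kappa b\sum_k\Big((2n\gamma_2-n_1\gamma_1)z_k
+\gamma_1\frac{3z_k^2+(x_k-y_k)^2}2\Big).
\]
Since $f_1\le f_2$ and $g_1\le g_2+r/2$, we have
$n_1\gamma_1\le n_1(27/23)^{r/2}\gamma_2\le2n\gamma_2$. So every summand is
nonnegative, and it is positive unless $z_k=0$ and $x_k=y_k$. Finally,
$(27/23)^4<2$, so the hypothesis holds when $n_1\le n$ and $r\le8$. \done

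\pf{Proof of Theorem \ref{conn}}
The mean of $\lambda$ on $P_s$ is $f_s+g_s$. By (\ref{nod}) and Lemma
\ref{chord} with $\psi=h$, we have $E(f_{NOD}(D))\ge LBf$, with equality if and
only if $\lambda$ is nearly constant on each $P_s$.

(1) If a WD bound is attained, then on each $P_s$ one of $F,G$ is constant and
the other is nearly constant. Hence $\lambda=F+G$ is nearly constant.

(2) Here one of $F,G$ is constant on each $P_s$ for every design. If $\lambda$
is nearly constant, then so is the other, and this is the equality condition of
the sharpened bound. \done

\end{document}
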